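\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\matches}{\mathcal{M}}
\newcommand{\matchings}{\mathfrak{M}}
\newcommand{\sets}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tra}{\mathrm{tra}}
\newcommand{\mat}{\mathrm{mat}}
\newcommand{\vip}{v^{\mathrm{IP}}}
\newcommand{\vavg}{v^{\mathrm{avg}}}
\newcommand{\vlp}[1]{v^{\mathrm{LP}}_{#1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}

\title{The Integrality Gap of the Matching Formulation\\ for Round Robin Tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

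\begin{document}
\maketitle

\begin{abstract}
In a $k$-round robin tournament, each pair of $n$ teams meets $k$ times. The
matching formulation of van Doornmalen, Hojny, Lambers, and Spieksma is known
to give a better linear programming bound on the cost of a schedule than the
traditional formulation. We determine how close this bound is to the optimum.
Relative to the distance between the bound and the cost of a random schedule,
its worst-case error is $\Theta(\min\{k^{-2/3},\sqrt n/k\})$ for all $k\ge1$
and all even $n\ge64$, whereas that of the traditional formulation always
exceeds $1/3$. The upper bound holds for arbitrary costs and is attained by a
randomized polynomial time rounding algorithm. In addition, we prove for every
fixed $k$ that an error below a constant multiple of $k^{-2/3}$ is NP-hard to
guarantee. Thus, up to an absolute constant factor, the matching formulation is
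the strongest efficiently computable bound in the worst case. Finally, we show
that a constant fraction of the saving promised by either relaxation can be
realized for every $k$, including single and double round robin tournaments.
\end{abstract}

\section{Introduction}

Many sports leagues obtain their schedules from an integer program. Examples
are described by Nemhauser and Trick~\cite{NT} and by Goossens and
Spieksma~\cite{GS}, and many more can be found in the surveys of Rasmussen and
Trick~\cite{RT} and Kendall et al.~\cite{KKRU}. These models share a common
core, which is to assign matches to rounds at minimum cost. This problem is
NP-hard, see Briskorn et al.~\cite{BDS}, and its traditional formulation has
been studied by Trick~\cite{Trick} and by Briskorn and Drexl~\cite{BD}.

Van Doornmalen et al.~\cite{DHLS} introduced the \emph{matching formulation},
which has a variable for each perfect matching and each round. They proved that
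its relaxation can be solved in polynomial time and is strictly stronger than
the traditional one, and they noted that both facts carry over to tournaments
in which all pairs meet $k$ times. The distance between the relaxation and the
integer optimum was examined by experiment. As directions for further work,
they proposed stronger cutting planes and heuristics that produce good
schedules.

In this paper, we ask how far the matching relaxation can be from the optimum,
whether it can be turned into a good schedule, and how much any tractable
strengthening can gain. We answer all three questions up to constant factors.
We measure the error of a relaxation as a fraction of the saving that it
promises over a random schedule, in the spirit of H{\aa}stad and
Venkatesh~\cite{HV}. For the matching formulation, the worst-case error turns
out to be of order
\begin{equation}\label{eq:eps}
  \eps=\eps(n,k):=\min\Bigl\{k^{-2/3},\ \frac{\sqrt n}{k}\Bigr\}.
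\end{equation}
So the formulation becomes exact as $k$ grows, uniformly in the number of
teams, and it does so faster than the rate $k^{-1/2}$ that independent sampling
of the rounds would suggest. We are not aware of earlier worst-case guarantees
of this kind. The approximation results for the traveling tournament problem,
surveyed in~\cite{VYGT}, concern a different objective.

Our proofs use several known ideas. Rounding by repeated halving goes back to
Lov\'asz et al.~\cite{LSV}. Merging two matchings after cutting their
alternating paths into short pieces is due to Arora et al.~\cite{AFK}; see
Chekuri et al.~\cite{CVZ} and Bansal~\cite{Bansal} for later work on matchings
with budget constraints. We choose between the two sides of each piece with the
Gram--Schmidt walk of Bansal et al.~\cite{BDGL}. Such methods yield almost
perfect matchings that satisfy the side constraints approximately. A schedule
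has to satisfy all constraints exactly, and a single added match can be
arbitrarily expensive, so much of our work goes into a repair procedure with
controlled probabilities. Its last step splits the teams into two halves, as in
the factorization proofs of Perkovi\'c and Reed~\cite{PR} and
Vaughan~\cite{Vaughan}. Our lower bounds amplify a gap by means of a sign
matrix, an idea taken from Charikar et al.~\cite{CNN}.

The paper is structured as follows. Section~\ref{sec:def} defines the problem,
the formulations, and their gaps. In Section~\ref{sec:complete}, we show how to
complete and repair partial schedules. Section~\ref{sec:round} contains the
rounding algorithm and the bound $O(\eps)$ (Theorem~\ref{th:upper}).
Section~\ref{sec:small} gives a guarantee that is meaningful for small $k$
(Theorem~\ref{th:small}). In Section~\ref{sec:lower}, we prove the lower bound
$\Omega(\eps)$ (Theorem~\ref{th:lower}) and the corresponding hardness result
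(Theorem~\ref{th:hard}). Section~\ref{sec:compare} treats the traditional
formulation and summarizes the comparison (Theorem~\ref{th:summary}). Open
questions are collected in Section~\ref{sec:conclusion}.

\section{Problem definition and formulations}\label{sec:def}

Let $n\ge4$ be even and let $k\ge1$. We write $T$ for the set of $n$ teams,
$\matches$ for the set of \emph{matches} (unordered pairs of teams), $R$ for a
set of $k(n-1)$ rounds, and $\matchings$ for the set of perfect matchings of
$K_n=(T,\matches)$. A \emph{partial schedule} is a sequence $(M_r)_{r\in R}$ of
matchings in which every match occurs at most $k$ times. It is a
\emph{schedule} if all $M_r$ are perfect, in which case every match occurs
exactly $k$ times. We identify a schedule with its incidence vector
$X\in\{0,1\}^{\matches\times R}$.

\begin{problem}[$k$RR]
Given costs $c\in\mathbb{Z}^{\matches\times R}$, find a schedule $X$ that
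minimizes $c\cdot X$.
\end{problem}

The optimal value is denoted by $\vip$. Unless stated otherwise, constants
hidden in $O$, $\Omega$, and $\Theta$ are absolute. When we say that an object
\emph{can be sampled}, we mean by an algorithm with expected polynomial running
time.

\subsection{The two relaxations}

The relaxation of the \emph{traditional formulation} is the polytope $P_\tra$
of all $x\in\mathbb{R}_+^{\matches\times R}$ with
\begin{equation}\label{eq:T}\tag{T}
  \sum_{r\in R}x_{m,r}=k\quad(m\in\matches),\qquad
  \sum_{m\ni i}x_{m,r}=1\quad(i\in T,\ r\in R).
\end{equation}
The relaxation of the \emph{matching formulation} consists of all
$y\in\mathbb{R}_+^{\matchings\times R}$ with
\begin{equation}\label{eq:M}\tag{M}
  \sum_{M\in\matchings}y_{M,r}=1\quad(r\in R),\qquad
  \sum_{r\in R}\sum_{M\ni m}y_{M,r}=k\quad(m\in\matches).
\end{equation}
The cost of $y$ is $c\cdot x$, where $x_{m,r}=\sum_{M\ni m}y_{M,r}$. Let
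$P_\mat$ be the set of these projections $x$. By Edmonds'
theorem~\cite{Edmonds}, $P_\mat$ consists of the points of $P_\tra$ that
satisfy the odd-cut inequalities
\begin{equation}\label{eq:odd}
  \sum_{m:\,|m\cap U|=1}x_{m,r}\ge1\qquad(U\subseteq T,\ |U|\text{ odd},\ r\in R).
\end{equation}
An optimal solution of~\eqref{eq:M} with polynomial support can be computed in
polynomial time, because separation over the dual is a weighted matching
problem~\cite{DHLS}. For a formulation $f$, we write
$\vlp f=\min\{c\cdot x:x\in P_f\}$.

\subsection{The gap of a formulation}

Let $u\in\mathbb{R}^{\matches\times R}$ have all entries equal to $1/(n-1)$.
Permuting the rounds of any schedule uniformly at random gives a schedule with
mean $u$. Hence $\vavg:=c\cdot u$ is the average cost of a schedule, and
$\vlp\tra\le\vlp\mat\le\vip\le\vavg$.

\begin{definition}
The \emph{gap} $\gamma_f(n,k)$ of a formulation $f$ is the least $\gamma\ge0$
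such that all instances with parameters $n$ and $k$ satisfy
\[
  \vip-\vlp f\le\gamma\,(\vavg-\vlp f).
\]
\end{definition}

The gap lies in $[0,1]$ and is not affected by shifting or scaling the costs.
By the separation theorem, it is the least $\gamma$ for which
$(1-\gamma)P_f+\gamma u$ lies in the convex hull of the schedules. If
nonnegative rewards are maximized instead, the optimum is at least
$1-\gamma_f$ times the LP value. The plain ratio $\vip/\vlp f$ is of no use
here: Section~\ref{sec:lower} gives nonnegative costs with $\vlp\mat=0<\vip$.

\section{Completing partial schedules}\label{sec:complete}

In this section, we turn partial schedules into schedules in such a way that no
particular match is likely to be added to any particular round. Costs play no
role yet.

\subsection{Factorizations and extensions}

Split $T$ into halves $T_1,T_2$ of size $n/2$, and call a match \emph{crossing}
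if it meets both. A \emph{factorization} of a multigraph on $T$ is a partition
of its edges into perfect matchings. We use the following consequence of Hall's
theorem: a bipartite graph with $p$ vertices on each side and minimum degree at
least $p/2$ has a perfect matching. All factorizations below can be found in
polynomial time.

\begin{lemma}\label{lem:base}
Let $G$ be a regular multigraph on $T$ of degree at least $\mu$ with only
crossing edges. Then $G+\mu(K_{T_1}+K_{T_2})$ has a factorization.
\end{lemma}
\begin{proof}
By K\H{o}nig's theorem, $G$ has a factorization. It thus suffices to factorize
$N+K_{T_1}+K_{T_2}$ for a crossing perfect matching $N$. If $n/2$ is even,
combine factorizations of the two complete graphs. If $n/2$ is odd, each
complete graph splits into $n/2$ near-perfect matchings, one missing each
vertex. Combine each edge of $N$ with the two matchings that miss its ends.
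\end{proof}

\begin{lemma}\label{lem:absorb}
Let $s\ge1$ and $\mu\ge96s$ be integers, and let $G$ be a $d$-regular loopless
multigraph on $T$ with $d\le sn$. Then $G+\mu K_n$ has a factorization.
\end{lemma}
\begin{proof}
Put $h=n/2$. By regularity, $G$ has equally many edges inside $T_1$ and inside
$T_2$. Pair the former with the latter. Greedy coloring partitions the pairs
into at most $4d$ classes of vertex-disjoint pairs. A class has at most
$\lfloor h/2\rfloor$ pairs, and we split it in two as evenly as possible. This
gives $q\le8sn$ matchings. Each of them misses the same number $p$ of teams in
both halves, where $p\ge h-2\lceil\lfloor h/2\rfloor/2\rceil$. Thus $p\ge h/3$,
unless $h=2$ and $p=0$.

We extend these matchings to perfect matchings one after another, using the
crossing edges of $\mu K_n$. At any time and at any team, at most
$q/\mu\le h/6$ crossing matches have had all their $\mu$ copies used. So each
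extension exists by Hall's theorem. What remains is $\mu(K_{T_1}+K_{T_2})$ and
a regular crossing multigraph of degree $d+\mu h-q$. This degree is at least
$\mu$, since $\mu(h-1)\ge24sn\ge q$. Now apply Lemma~\ref{lem:base}.
\end{proof}

\begin{lemma}\label{lem:extend}
Let $Q\subseteq R$ with $|Q|\le kn/16$. Let $(M_r)$ be a partial schedule of
crossing matches with $|M_r|\le n/4$ for $r\in Q$ and $M_r=\emptyset$ for
$r\notin Q$. Then one can sample a schedule $(M'_r)$ such that
$M_r\subseteq M'_r$ and $\Pr[m\in M'_r\setminus M_r]\le16/n$ for all $m$ and
$r$.
\end{lemma}
\begin{proof}
Complete the rounds of $Q$ one after another with crossing matches. At any
time, a team lies in at most $|Q|/k\le n/16$ matches that already occur $k$
times. The current round misses $p\ge n/4$ teams in each half, so the available
matches between them form a graph of minimum degree at least $p/2+n/16$.
Repeated use of Hall's theorem gives more than $n/16$ disjoint perfect
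matchings of this graph. Add one of them, chosen uniformly.

Afterwards, the unused matches form $k(K_{T_1}+K_{T_2})$ together with a
regular crossing multigraph of degree $kn/2-|Q|\ge k$. Factorize them by
Lemma~\ref{lem:base} and assign the factors to $R\setminus Q$ in random order.
A given round then contains a given match with probability at most
$k/(|R|-|Q|)\le2/n$.
\end{proof}

\subsection{Repairing an almost complete schedule}

An almost complete partial schedule usually has no extension, so some of its
matches have to be moved. For a partial schedule $(M_r)$, let $N_m$ be the
number of occurrences of $m$, let $I_r$ be the set of teams that are
\emph{idle} (not covered by $M_r$) in round $r$, and let $b$ be the largest
number of rounds in which a single team is idle.

\begin{proposition}\label{prop:repair}
Given a partial schedule $(M_r)$, one can sample a schedule $(M'_r)$ such that,
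for all $m\in\matches$ and $r\in R$,
\[
  \Pr[m\in M'_r\setminus M_r]\le\frac{O(1)}{n}\Bigl(|m\cap I_r|
  +\frac{1+b/n+(k-N_m)+A_m}{k}\Bigr),
  \quad\text{where }A_m:=\frac1n\sum_{r':\,m\in M_{r'}}|I_{r'}|.
\]
\end{proposition}
\begin{proof}
Let $s=\lceil10^9(1+b/n)\rceil$, $t=100s$, and $h=sn/400$. Then $h\ge1$ and
$b+3n\sqrt t\le h$. If $t\ge k$, output any schedule with its rounds in random
order; the claim holds as $1/(n-1)\le2t/(kn)$. So assume $t<k$. We empty
$t(n-1)$ random rounds, use the freed capacity to fill the other rounds, and
then refill the emptied ones.

\emph{Step 1: emptying rounds.} Choose $F\subseteq R$ uniformly with
$|F|=t(n-1)$. Let $F_m$ be the number of $r\in F$ with $m\in M_r$, and put
\[
  Y_m=\max\{0,\,N_m-F_m-(k-t)\}\le t,\qquad Z_i=\sum_{m\ni i}Y_m .
\]
The variable $F_m$ is hypergeometric, with mean $N_mt/k\ge N_m-(k-t)$ and
variance at most $t$. Hence $\E Y_m\le\sqrt t$ and $\E Z_i\le n\sqrt t$.
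Exchanging one element of $F$ changes $Z_i$ by at most~1. Azuma's inequality
therefore gives $\Pr[Z_i>3n\sqrt t]\le e^{-2n}$. Resample $F$ until
$Z_i\le3n\sqrt t$ for all teams $i$. This conditioning at most doubles the
expectation of any nonnegative function of $F$. Remove all matches from the
rounds of $F$.

\emph{Step 2: trimming.} For each $m$, delete $Y_m$ of its remaining
occurrences, chosen uniformly. Given $F$, an occurrence is deleted with
probability $Y_m/(k-t+Y_m)\le t/k$. Every match now occurs at most $k-t$ times.
Let $I'_r$, for $r\notin F$, be the new sets of idle teams. Each team $i$ lies
in at most $b+Z_i\le h$ of them, and
\begin{equation}\label{eq:idle}
  \Pr[i\in I'_r\setminus I_r\mid F]\le t/k .
\end{equation}

\emph{Step 3: switching.} In each round $r\notin F$, pair the teams of $I'_r$
arbitrarily into \emph{provisional} matches. As long as some round contains a
provisional match $\{i,i'\}$, perform the following switch in that round.
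Choose a team $j\notin\{i,i'\}$, let $j'$ be its current opponent (provisional
or not), and replace $\{i,i'\},\{j,j'\}$ by $\{i,j\},\{i',j'\}$. The two
matches so \emph{created} are not provisional, and $j,j'$ are called
\emph{helpers}. The team $j$ is chosen uniformly subject to two conditions,
in which we count over all earlier switches in all rounds:
\begin{itemize}
\item each of $\{i,j\}$ and $\{i',j'\}$ has been created fewer than $s$ times;
\item each of $j$ and $j'$ has been a helper fewer than $32h$ times.
\end{itemize}
There are at most $nh/2$ switches, so at most $n/32$ teams ever reach the limit
for helpers. A team takes part in at most $h+32h+1\le34h$ switches, so it lies
in at most $34h/s=34n/400$ matches that reach the limit $s$. At most
$2+n/16+68n/400\le3n/4$ teams $j$ are thus excluded, and at least $n/4$ choices
remain.

In round $r$, there are at most $|I'_r|/2$ switches. Only teams of $I'_r$ take
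the role of $i$ or $i'$, and each does so at most once. Conditionally on Steps~1
and~2, it follows that
\begin{equation}\label{eq:switch}
  \Pr[m\text{ is created in }r]\le\frac{4|m\cap I'_r|}{n},\qquad
  \Pr[\text{a switch removes }m\text{ from }r]\le\frac{4|I'_r|}{n},
\end{equation}
where the second bound refers to a match $m\in M_r$ that survived Step~2.

\emph{Step 4: refilling.} All rounds outside $F$ are now perfect matchings, and
each match occurs in them at most $k-t+s=k-99s$ times. The missing occurrences
form a multigraph $G$, with multiplicities $G_m$, that is the sum of $99sK_n$
and an $s(n-1)$-regular multigraph. Factorize $G$ by Lemma~\ref{lem:absorb} and
assign the factors to the rounds of $F$ in random order. This yields a schedule
$(M'_r)$.

It remains to bound the probabilities. By \eqref{eq:idle}
and~\eqref{eq:switch},
\[
  \Pr[r\notin F,\ m\in M'_r\setminus M_r]\le\frac4n\Bigl(|m\cap I_r|+\frac{2t}k\Bigr).
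\]
The same two bounds show that, given $F$, Step~3 removes at most $4A_m+4t$
original occurrences of $m$ in expectation. Hence
$\E[G_m\mid F]\le(k-N_m)+F_m+5t+4A_m$. Before the conditioning in Step~1, we
have $\Pr[r\in F]=t/k$ and $\E[F_m\mid r\in F]\le1+t\le2t$. Therefore
\[
  \Pr[r\in F,\ m\in M'_r]=\frac{\E[\mathbf 1_{r\in F}\,G_m]}{t(n-1)}
  \le\frac{2\bigl((k-N_m)+7t+4A_m\bigr)}{k(n-1)} .
\]
Since $t=O(1+b/n)$, adding the two bounds proves the claim.
\end{proof}

\section{Rounding the matching formulation}\label{sec:round}

We now round a solution of~\eqref{eq:M} to a partial schedule for which all
terms in Proposition~\ref{prop:repair} are small. The exponent $2/3$ comes from
a trade-off. Cutting alternating cycles into pieces of length $\ell$ loses a
fraction $1/\ell$ of the matches. A piece consists of \emph{distinct} matches,
so its signed incidence vector has norm $\sqrt\ell$, and vector balancing keeps
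the number of occurrences of a match within about $\sqrt\ell$ of its target.
The total loss $1/\ell+\sqrt\ell/k$ is smallest for $\ell\approx k^{2/3}$.

\subsection{From a fractional solution to a partial schedule}

\begin{theorem}[Bansal et al.~\cite{BDGL}]\label{th:gs}
Given vectors $\phi_1,\dots,\phi_p$ of Euclidean norm at most $1$, one can
sample $\sigma\in\{-1,1\}^p$ such that $D=\sum_a\sigma_a\phi_a$ satisfies
$\E e^{\theta\cdot D}\le e^{20\|\theta\|_2^2}$ for every vector $\theta$.
\end{theorem}

After multiplying $\sigma$ by an independent random sign, we may also assume
$\E\sigma=0$. We combine this theorem with a standard maximal inequality: if
$\E e^{\theta\cdot D}\le e^{\lambda^2\|\theta\|_2^2/2}$ for all $\theta$, then
any vectors $\theta_1,\dots,\theta_q$ of norm at most $\rho$ satisfy
\begin{equation}\label{eq:max}
  \E\max_a|\theta_a\cdot D|\le\lambda\rho\sqrt{2\ln(2q)} .
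\end{equation}

\begin{proposition}\label{prop:round}
Given a solution $y$ of~\eqref{eq:M} with projection $x$, one can sample a
partial schedule $(M_r)$ such that, for all $m\in\matches$, $r\in R$, and
$i\in T$,
\begin{enumerate}
\item[(a)] $\Pr[m\in M_r]\le x_{m,r}$;
\item[(b)] $\E[k-N_m]=O(\eps k)$;
\item[(c)] $\Pr[i\in I_r]=O(\eps)$;
\item[(d)] $\E[\mathbf 1_{m\in M_r}|I_r|]\le O(\eps n)\,x_{m,r}$;
\item[(e)] $\E b=O(\eps kn)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\ell=\min\{n,\lceil k^{2/3}\rceil\}$. Then $1\le\eps k\le\sqrt\ell\le2\eps k$,
and either $\ell=n$ or $1/\ell\le\eps$. Let $J$ be the least integer such that
$2^J$ is at least the size of the support of $y$. For $j=J,J-1,\dots,0$, we
construct for each round a list of $2^j$ matchings, its \emph{level} $j$. Let
$x^j_{m,r}$ be the fraction of the matchings in this list for round $r$ that
contain $m$, and let $N^j_m=\sum_rx^j_{m,r}$.

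\emph{The first level.} For each $r$, divide $[0,1)$ into intervals of lengths
$y_{M,r}$. Take a uniformly shifted grid of spacing $2^{-J}$, and list $M$ once
for each grid point in its interval. The number of copies of $M$ has mean
$2^Jy_{M,r}$ and differs from it by at most~1. So $\E x^J=x$ and
$N^J_m\le k+1$.

\emph{From level $j$ to level $j-1$.} Split each list into pairs, and consider
a pair $M,M'$. The components of $M\triangle M'$ are paths and cycles with at
most $n$ edges in total. In each component with more than $3^j\ell$ edges,
number the edges consecutively and \emph{cut} (delete) those in a uniformly
random residue class modulo $3^j\ell$. These choices are independent. If
$\ell=n$, nothing is cut. In all cases, therefore, an edge is cut with
probability at most $3^{-j}\eps$, and at most $2\cdot3^{-j}\eps n$ edges of the
pair are cut.

Call the components that remain \emph{pieces}. A piece $S$ has fewer than
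$2\cdot3^j\ell$ edges. Let $\phi_S\in\mathbb{R}^{\matches}$ be $1$ on
$S\cap M$, $-1$ on $S\cap M'$, and $0$ elsewhere. Apply Theorem~\ref{th:gs},
after scaling, to the pieces of all pairs of all rounds simultaneously. This
gives signs $\sigma_S$. Conditionally on everything before the choice of these
signs, they have mean zero, and $D^j=\sum_S\sigma_S\phi_S$
satisfies~\eqref{eq:max} with $\lambda_j=(80\cdot3^j\ell)^{1/2}$. Since
$\sqrt3<2$, we have
\begin{equation}\label{eq:sum}
  \sum_{j\ge1}2^{-j}\lambda_j\sqrt{2j+2}=O(\sqrt\ell)=O(\eps k).
\end{equation}

Replace the pair $M,M'$ by a single matching. It consists of $M\cap M'$ and,
from each piece $S$, of $S\cap M$ if $\sigma_S=1$ and $S\cap M'$ otherwise.
This is a matching because the pieces are vertex-disjoint from each other and
from $M\cap M'$. By construction,
\begin{equation}\label{eq:mart}
  (1-3^{-j}\eps)\,x^j\le\E[x^{j-1}\mid\text{all choices up to level }j]\le x^j,
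  \qquad x^{j-1}\le2x^j,
\end{equation}
and $N^{j-1}_m\le N^j_m+2^{-j}D^j_m$. Consequently,
\[
  N^0_m\le k+\Delta_m,\qquad\text{where }\Delta_m:=1+\sum_{j=1}^J2^{-j}|D^j_m|.
\]

\emph{The partial schedule.} Level $0$ has one matching per round. For each $m$
with $N^0_m>k$, \emph{drop} $N^0_m-k$ of its occurrences, chosen uniformly. An
occurrence is dropped with probability at most $\Delta_m/k$. The result is our
partial schedule.

Property (a) follows from~\eqref{eq:mart}. For (b), we have
$\E N^0_m\ge(1-\eps)k$ by~\eqref{eq:mart}, while $\E\Delta_m=O(\eps k)$ by
\eqref{eq:max} and~\eqref{eq:sum}.

For the other properties, say that team $i$ is \emph{hit} in round $r$ if it
lies on an edge that is cut in this round at some level. A team that is not hit
is covered by every matching at every level, by induction. So a team is idle
only if it is hit or if its match is dropped. We bound the contributions of the
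two causes to (c), (d), and (e) separately.

\emph{Hits.} A team is hit in a given round with probability at most
$\sum_{j\ge1}2^j3^{-j}\eps\le2\eps$. The number of teams hit in a round never
exceeds $\sum_{j\ge1}2^{j-1}\cdot4\cdot3^{-j}\eps n\le4\eps n$. With (a), this
settles (c) and (d). Let $V_i$ be the number of pairs, over all rounds and
levels, in which an edge at $i$ is cut. It is a sum of indicators whose
conditional probabilities are bounded by fixed numbers with sum at most
$2\eps|R|$. Hence $\E e^{V_i}\le e^{4\eps|R|}$, and Jensen's inequality gives
$\E\max_iV_i\le\ln n+4\eps|R|=O(\eps kn)$. This settles (e).

\emph{Drops.} Let $W^j_{i,r}$ be the maximum of $|D^j_m|$ over the at most
$2^j$ matches $m\ni i$ that appear at level $j$ of round $r$, and $0$ if there
are none. Conditionally on everything before the signs that define $D^j$, its
mean is at most $\lambda_j\sqrt{2j+2}$ by~\eqref{eq:max}. A match at level $0$
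appears at all levels of its round. So, given all levels and signs, the match
of $i$ in round $r$ is dropped with probability at most
\[
  \frac1k\Bigl(1+\sum_{j=1}^J2^{-j}W^j_{i,r}\Bigr).
\]
By~\eqref{eq:sum}, this settles (c). Moreover, \eqref{eq:mart} gives
\[
  \E[x^0_{m,r}W^j_{i,r}]\le\E[x^{j-1}_{m,r}W^j_{i,r}]
  \le2\,\E[x^j_{m,r}W^j_{i,r}]\le2x_{m,r}\lambda_j\sqrt{2j+2}.
\]
As $\mathbf 1_{m\in M_r}\le x^0_{m,r}$, summing over $j$ and $i$ settles (d).
Finally, team $i$ loses at most $\sum_{m\ni i}\Delta_m$ matches by drops. The
quantity $\max_i\sum_{m\ni i}|D^j_m|$ is a maximum of $n2^{n-1}$ linear forms
in $D^j$, each of norm at most $\sqrt n$. Its mean is at most $2\lambda_jn$
by~\eqref{eq:max}. Together with~\eqref{eq:sum}, this settles (e).
\end{proof}

\subsection{Bounding the cost}

The two propositions bound the probability of each assignment from above only.
This is nevertheless enough for costs of arbitrary sign, because the slack in
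these bounds is itself a scaled fractional schedule.

\begin{theorem}\label{th:upper}
For all even $n\ge4$ and all $k\ge1$, one can sample a schedule $X$ with
\[
  \E[c\cdot X]-\vlp\mat\le O(\eps)\,(\vavg-\vlp\mat).
\]
In particular, $\gamma_\mat(n,k)=O(\eps)$.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:round} to an optimal solution of~\eqref{eq:M}, and
apply Proposition~\ref{prop:repair} to the result. Let $X$ be the schedule
obtained. By (d) and $\sum_rx_{m,r}=k$, we have $\E A_m=O(\eps k)$. Using also
(a), (b), (c), (e), and $1/k\le\eps$, we obtain
\[
  \E X\le x+\delta u
\]
entrywise, where $\delta$ is an absolute constant times $\eps$. The vector
$z=(x+\delta u-\E X)/\delta$ is nonnegative. It satisfies~\eqref{eq:T}, since
$x$, $u$, and $\E X$ do. So $z\in P_\tra$.

We claim that $z'=\frac49z+\frac59u$ lies in $P_\mat$. For
$|U|\in\{1,n-1\}$, Inequality~\eqref{eq:odd} follows from~\eqref{eq:T}. For
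$3\le|U|\le n-3$, its left-hand side at $u$ is at least
$3(n-3)/(n-1)\ge9/5$. This proves the claim. Thus $c\cdot z'\ge\vlp\mat$, and
\[
  \E[c\cdot X]-c\cdot x=\delta\,(c\cdot u-c\cdot z)
  =\tfrac94\delta\,(c\cdot u-c\cdot z')\le\tfrac94\delta\,(\vavg-\vlp\mat).\qedhere
\]
\end{proof}

\section{Single and double round robin tournaments}\label{sec:small}

For small $k$, Theorem~\ref{th:upper} does not exclude that the gap tends to
$1$ as $n$ grows. We show in this section that this does not happen for either
formulation. Throughout, $n\ge64$ and $k\ge1$ is arbitrary.

Let $g$ be the orthogonal projection of $-c$ onto the solution space of the
homogeneous version of~\eqref{eq:T}. Thus $\sum_rg_{m,r}=0$ and
$\sum_{m\ni i}g_{m,r}=0$. Moreover, $g\cdot u=0$ and
$g\cdot x=\vavg-c\cdot x$ for all $x\in P_\tra$. We give one algorithm for the
case that $\|g\|_1$ is large and one for the case that it is small.

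\begin{lemma}\label{lem:dense}
One can sample a schedule $X$ with $\E[g\cdot X]\ge2^{-12}\|g\|_1/n$.
\end{lemma}
\begin{proof}
For distinct teams $i,i',j,j'$ and distinct rounds $r,r'$, an \emph{exchange}
moves $\{i,j\},\{i',j'\}$ from round $r'$ to round $r$, and
$\{i,j'\},\{i',j\}$ from $r$ to $r'$. Let $S$ be the resulting change of the
incidence vector. Fix $i,j,r$ and choose $i',j',r'$ uniformly. The zero sums of
$g$ give
\[
  \E[g\cdot S]=\Bigl(1+\frac1{|R|-1}\Bigr)
  \Bigl(1+\frac2{n-2}+\frac2{(n-2)(n-3)}\Bigr)\,g_{\{i,j\},r}.
\]
So a uniformly random exchange satisfies
$\E|g\cdot S|\ge\|g\|_1/(|\matches||R|)\ge2\|g\|_1/(kn^3)$.

Let $w=\lfloor n/32\rfloor\ge n/64$, and choose distinct teams
$i_a,i'_a\in T_1$ and $j_a,j'_a\in T_2$ for $a\in\mathbb{Z}_w$. For each
$d\in\mathbb{Z}_w$, take $k$ pairs of rounds. The first round of each pair
receives the matches $\{i_a,j_{a+d}\},\{i'_a,j'_{a+d}\}$ for all $a$. The
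second receives $\{i_a,j'_{a+d}\},\{i'_a,j_{a+d}\}$ for all $a$. By
Lemma~\ref{lem:extend}, this extends to a schedule. It admits $kw^2$ exchanges,
any subset of which can be performed simultaneously.

Relabel teams and rounds uniformly at random, and perform those exchanges that
have $g\cdot S>0$. The resulting value of $g\cdot X$ exceeds the average over
all $2^{kw^2}$ subsets by $\frac12\sum_S|g\cdot S|$. That average has mean
$g\cdot u=0$, and each relabeled exchange is uniformly random. Hence
$\E[g\cdot X]\ge w^2\|g\|_1/n^3$.
\end{proof}

\begin{lemma}\label{lem:sparse}
One can sample a schedule $X$ with
$\E[g\cdot X]\ge\frac1{480}(\vavg-\vlp\tra)-16\|g\|_1/n$.
\end{lemma}
\begin{proof}
Choose the halves $T_1,T_2$, a set $T'\subseteq T_1$ of size
$\lfloor n/4\rfloor$, and a set $Q\subseteq R$ of size $\lfloor kn/16\rfloor$
uniformly at random. Call $(m,r)$ \emph{eligible} if $g_{m,r}>0$, the match $m$
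joins $T'$ to $T_2$, and $r\in Q$. A pair with $g_{m,r}>0$ is eligible with
probability at least $\frac15\cdot\frac1{32}$. Go through the eligible pairs in
order of decreasing $g_{m,r}$, and select a pair whenever the selection remains
a partial schedule.

Let $x\in P_\tra$ be optimal. The usual greedy argument shows that the selected
pairs have total value at least $\frac13\sum g_{m,r}x_{m,r}$, where the sum is
over the eligible pairs. Indeed, let $\nu$ pairs of value at least $\tau>0$ be
selected. Every eligible pair of value at least $\tau$ lies in an equation
of~\eqref{eq:T} whose right-hand side is already reached by these $\nu$ pairs.
Each pair lies in three equations, so these right-hand sides sum to at most
$3\nu$. The eligible pairs of value at least $\tau$ therefore have $x$-weight
at most $3\nu$, and it remains to integrate over $\tau$.

The expected value of the selection is thus at least $g\cdot x/480$. Extend it
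by Lemma~\ref{lem:extend}. The added matches contribute at least
$-16\|g\|_1/n$ in expectation.
\end{proof}

\begin{theorem}\label{th:small}
For all even $n\ge64$ and all $k\ge1$, one can sample a schedule $X$ with
$\vavg-\E[c\cdot X]\ge2^{-26}(\vavg-\vlp\tra)$. In particular,
$\gamma_\mat(n,k)\le\gamma_\tra(n,k)\le1-2^{-26}$.
\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:sparse} with probability $2^{-17}$ and Lemma~\ref{lem:dense}
otherwise. The resulting coefficient of $\|g\|_1/n$ is nonnegative, and
$2^{-17}/480\ge2^{-26}$.
\end{proof}

\section{Limits of strengthening the formulations}\label{sec:lower}

In this section, we show that Theorem~\ref{th:upper} is tight and that no
tractable strengthening improves its dependence on $k$. Both results come from
one reduction from exact cover. Each set is represented by alternating cycles,
and a sign matrix spreads every covering error over many matches.

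\subsection{A sign matrix}

A schedule need not follow an alternating cycle consistently, as it may change
sides along the way. Part (b) of the next lemma limits what such changes can
achieve.

\begin{lemma}\label{lem:matrix}
For each integer $B\ge2$ and each $\beta>0$, there is a constant $\kappa\ge1$
such that for each $\ell\ge1$ there are $w\le\kappa\ell$ and
$H\in\{-1,1\}^{\ell\times w}$ with the following properties.
\begin{enumerate}
\item[(a)] Every $z\in\{-1,0,\dots,B-1\}^\ell$ satisfies
\[
  \sum_{j=1}^w\Bigl|\sum_{a=1}^\ell H_{aj}z_a\Bigr|
  \ge\frac{w\,|\mathrm{supp}(z)|}{16\sqrt\ell}.
\]
\item[(b)] If, for each $a$, the set $J_a\subseteq\{1,\dots,w\}$ is a union of
at most $d_a$ intervals and $\tau_a\in\{-1,1\}$, then
\[
  \sum_{j=1}^w\Bigl|\sum_{a:\,j\in J_a}\tau_aH_{aj}\Bigr|
  \le\beta w\sqrt\ell+\kappa\sqrt\ell\sum_{a=1}^\ell d_a .
\]
\end{enumerate}
For $\ell=1$, we can and will take $w=1$ and $H=(1)$.
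\end{lemma}
\begin{proof}
The case $\ell=1$ is immediate. Otherwise, let
$\kappa_1=\lceil128\ln(4B+4)\rceil$ and $w=\kappa_1\ell$, and choose $H$
uniformly at random.

Fix $z\ne0$. The sum $\sum_aH_{aj}z_a$ has second moment $\|z\|_2^2$ and fourth
moment at most $3\|z\|_2^4$. By the Paley--Zygmund inequality, its absolute
value is at least $\|z\|_2/2$ with probability at least $3/16$. By Hoeffding's
inequality, this occurs in at least $w/8$ columns, except with probability
$e^{-w/128}$. Since $\|z\|_2\ge|\mathrm{supp}(z)|/\sqrt\ell$, Property (a)
fails with probability at most $(B+1)^\ell e^{-w/128}\le1/4$.

For (b), let $\rho=\max\{3,24\sqrt{\kappa_1}/\beta\}$ and
$\lambda=\lceil\rho\sqrt w\rceil$. Fix $\zeta\in\{-1,1\}^w$. For each row $a$,
consider the random walk with steps $H_{aj}\zeta_j$, $j=1,\dots,w$. Mark the
first time at which it is at distance $\lambda$ from its start, then the next
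time at which it is at distance $\lambda$ from its position at the last mark,
and so on. Let $\nu_a$ be the number of marks. The maximal form of Hoeffding's
inequality and the strong Markov property give
$\Pr[\nu_a\ge q]\le(2e^{-\rho^2/2})^q$. Hence
$\E e^{\rho^2\nu_a/4}\le\sum_{q\ge0}(2e^{-\rho^2/4})^q\le2$. As the rows are
independent,
\[
  \Pr\Bigl[\sum_a\nu_a\ge12w/\rho^2\Bigr]\le2^\ell e^{-3w}.
\]
So, except with probability $2^{w+\ell}e^{-3w}\le1/4$, we have
$\sum_a\nu_a\le12w/\rho^2$ for all $\zeta$. Fix a matrix $H$ with this property
and with (a).

Over an interval that contains $q$ marks, a walk moves by at most
$(q+2)\lambda$. For a suitable $\zeta$, the left-hand side in (b) equals
$\sum_a\tau_a\sum_{j\in J_a}H_{aj}\zeta_j$. It is therefore at most
\[
  \lambda\sum_a(\nu_a+2d_a)\le\frac{24w^{3/2}}{\rho}+4\rho\sqrt w\sum_ad_a .
\]
This proves (b) with $\kappa=\max\{\kappa_1,4\rho\sqrt{\kappa_1}\}$.
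\end{proof}

\subsection{The instances}

Fix $B\ge2$ and $\eta>0$. Let $\sets$ be a family of sets of size two or three
on a ground set $V$, where each $p\in V$ lies in $\deg(p)\in\{1,\dots,B\}$
sets. We call $\sets$ \emph{$\eta$-far} if, for every subfamily, at least
$\eta|V|$ elements are not covered exactly once. Let $\ell=1$ or
$\ell\le k/B$. Take $\kappa$, $w$, and $H$ from Lemma~\ref{lem:matrix} with
$\beta=\eta/(32B)$, and let $n\ge16w(|\sets|+1)$ be even.

\paragraph{Cycles}
Choose pairwise disjoint crossing matches $m_{p,j}$ for $p\in V$ and
$1\le j\le w$, which we call \emph{special}. For $f\in\sets$, list the matches
$m_{p,j}$ with $p\in f$ in lexicographic order of $(p,j)$. For every two
cyclically consecutive matches in this list, reserve two new teams, one in each
half. This uses at most $6w|\sets|\le n/2$ teams per half.

For $1\le a\le\ell$, define a directed cycle $C_{f,a}$ that passes through the
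listed matches in order. It traverses $m_{p,j}$ from $T_1$ to $T_2$ if
$H_{aj}=1$, and from $T_2$ to $T_1$ otherwise. Between consecutive special
matches it visits one or both of the reserved teams, so that it alternates
between the halves. The cycle has at most $12w$ teams. Its edges from $T_1$ to
$T_2$ form a matching $C^1_{f,a}$, and its other edges form a matching
$C^0_{f,a}$.

\paragraph{Rounds}
Choose distinct rounds $r_{f,a}$, one for each cycle, and $k$ further rounds
$r_1,\dots,r_k$. These are $\ell|\sets|+k\le kn/16$ rounds in total. Put
\[
  L_{p,j}=|\{a:H_{aj}=1\}|+(\deg(p)-1)\,|\{a:H_{aj}=-1\}|\le k .
\]
We say that $m_{p,j}$ is \emph{due} in the rounds $r_1,\dots,r_{k-L_{p,j}}$.

\paragraph{Costs}
With $\Lambda=\lceil3\kappa\sqrt\ell\rceil$, a schedule pays
\begin{enumerate}
\item[(i)] $\Lambda$ for each \emph{defect}, that is, for each $f$, $a$, and
team of $C_{f,a}$ whose match in round $r_{f,a}$ is not an edge of $C_{f,a}$;
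\item[(ii)] $1$ whenever a special match is due in a round but is not played in
it;
\item[(iii)] $1$ whenever $m_{p,j}$ is played in a round in which it is not due
and which is not of the form $r_{f,a}$ with $p\in f$.
\end{enumerate}
These payments are given by nonnegative integer costs $c_{m,r}$. For (ii), we
charge all other matches of one fixed team of the special match. Every schedule
costs at most $12w\Lambda\ell|\sets|+2kw|V|$. As $|\sets|\le B|V|$, we get
\begin{equation}\label{eq:avg}
  0<\vavg\le O_{B,\eta}(1)\cdot w|V|\,(\ell^{3/2}+k).
\end{equation}

\begin{lemma}\label{lem:yes}
If $\sets$ contains an exact cover of $V$, then $\vip=0$. If $\deg(p)=2$ for
all $p\in V$, then $\vlp\mat=0$.
\end{lemma}
\begin{proof}
Given an exact cover, play $C^1_{f,a}$ in round $r_{f,a}$ if $f$ is in the
cover, and play $C^0_{f,a}$ otherwise. Also play each special match whenever it
is due. Then $m_{p,j}$ occurs $L_{p,j}+(k-L_{p,j})=k$ times. Any other match
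that is used contains a team reserved for a single $f$, so it occurs at most
$\ell\le k$ times. No round has more than $\max\{6w,w|V|\}\le n/4$ matches. By
Lemma~\ref{lem:extend}, this partial schedule has an extension, and any
extension has cost $0$.

If all degrees are $2$, then $L_{p,j}=\ell$. Take two copies of each round.
Play $C^0_{f,a}$ and $C^1_{f,a}$ in the two copies of $r_{f,a}$, and play due
matches in both copies of their rounds. Each special match occurs
$2\ell+2(k-\ell)=2k$ times. Lemma~\ref{lem:extend}, with $2k$ in place of $k$,
gives a $2k$-round robin schedule in which both copies of each round $r$ use
only matches with $c_{m,r}=0$. Giving each copy weight $1/2$ yields a solution
of~\eqref{eq:M} of cost $0$.
\end{proof}

\begin{lemma}\label{lem:no}
If $\sets$ is $\eta$-far, then $\vip\ge\eta w\sqrt\ell\,|V|/32$.
\end{lemma}
\begin{proof}
Fix a schedule. Let $n_{p,j}$ be the number of rounds $r_{f,a}$ with $p\in f$
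in which $m_{p,j}$ is played. This match is played in $k-n_{p,j}$ other rounds
and is due in $k-L_{p,j}$ rounds. So it causes payments (ii) and (iii) of at
least $|n_{p,j}-L_{p,j}|$.

Give an edge of $C_{f,a}$ \emph{state} $1$ if it is in $C^1_{f,a}$ and is
played in round $r_{f,a}$, or if it is in $C^0_{f,a}$ and is not played in that
round. All other edges of the cycle have state $0$. At a team that is not a
defect, exactly one of the two cycle edges is played, so both have the same
state. The number of state changes along $C_{f,a}$ is therefore at most the
number $d_{f,a}$ of its defects.

Let $\xi_{f,a}$ be the state of the first special match in the list of $f$. For
$p\in f$, let $J_{f,a,p}$ be the set of those $j$ for which the state of
$m_{p,j}$ in $C_{f,a}$ differs from $\xi_{f,a}$. Each maximal interval of this
set is preceded by its own state change, so there are at most $d_{f,a}$ such
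intervals. The indicator that $m_{p,j}$ is played in $r_{f,a}$ equals its state
if $H_{aj}=1$, and one minus its state otherwise. With
$z_{p,a}=\sum_{f\ni p}\xi_{f,a}-1$, this gives
\[
  n_{p,j}-L_{p,j}=\sum_aH_{aj}z_{p,a}
  +\sum_{f\ni p}\ \sum_{a:\,j\in J_{f,a,p}}(1-2\xi_{f,a})H_{aj}.
\]
Since $\sets$ is $\eta$-far, for each $a$ at least $\eta|V|$ of the numbers
$z_{p,a}$ are nonzero. Apply Lemma~\ref{lem:matrix}(a) for each $p$, and
Lemma~\ref{lem:matrix}(b) for each of the at most $B|V|$ pairs $(p,f)$ with
$p\in f$. We obtain
\[
  \sum_{p,j}|n_{p,j}-L_{p,j}|\ge\Bigl(\frac\eta{16}-B\beta\Bigr)w\sqrt\ell\,|V|
  -3\kappa\sqrt\ell\sum_{f,a}d_{f,a}.
\]
The payments (i) make up for the last term, and $B\beta=\eta/32$.
\end{proof}

\subsection{The lower bounds}

\begin{theorem}\label{th:lower}
For all even $n\ge64$ and all $k\ge1$, we have $\gamma_\mat(n,k)=\Omega(\eps)$.
\end{theorem}
\begin{proof}
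Let $\sets$ consist of the three edges of a triangle. All degrees are $2$, and
$\sets$ is $\frac13$-far. Take $B=2$, $\eta=1/3$, and
\[
  \ell=\max\bigl\{1,\ \bigl\lfloor\min\{n/(64\kappa),\,k^{2/3}/2\}\bigr\rfloor\bigr\}.
\]
Then $n\ge64w$, and $\ell=1$ or $\ell\le k/2$, so the construction applies.
Lemma~\ref{lem:yes} gives $\vlp\mat=0$. Since $\ell^{3/2}\le k$,
Lemma~\ref{lem:no} and~\eqref{eq:avg} give
$\vip/\vavg=\Omega(\sqrt\ell/k)=\Omega(\eps)$.
\end{proof}

For the hardness result, we use a theorem of Petrank~\cite{Petrank}. It states
that there are constants $B$ and $\eta'>0$ for which the following is NP-hard.
Given an instance of 3-dimensional matching in which each element lies in at
most $B$ triples, distinguish the case that an exact cover exists from the case
that every family of disjoint triples misses at least a fraction $\eta'$ of the
elements.

\begin{theorem}\label{th:hard}
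There is an absolute constant $\alpha\in(0,1)$ such that, for each fixed
$k\ge1$, it is NP-hard to distinguish instances of $k$RR with nonnegative costs
and $\vip=0$ from those with $\vip\ge\alpha k^{-2/3}\vavg>0$. Consequently, if
$\gamma<\alpha k^{-2/3}$ and $\mathrm P\ne\mathrm{NP}$, then no polynomial time
computable lower bound $v\le\vip$ satisfies $\vip-v\le\gamma(\vavg-v)$ on all
instances.
\end{theorem}
\begin{proof}
Let $\sets$ be an instance of Petrank's problem. We may assume that each
element lies in some triple. Suppose that a subfamily covers all but $\nu$
elements exactly once. Deleting its at most $B\nu$ triples that contain one of
these elements leaves disjoint triples that miss at most $(3B+1)\nu$ elements.
In the negative case, $\sets$ is thus $\eta$-far with $\eta=\eta'/(3B+1)$.

Apply the construction with $\ell=\max\{1,\lfloor k^{2/3}/B\rfloor\}$ and
$n=16w(|\sets|+1)$. The matrix $H$ depends only on $k$, so this takes
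polynomial time. In the positive case, $\vip=0$ by Lemma~\ref{lem:yes}. In the
negative case, Lemma~\ref{lem:no} and~\eqref{eq:avg} give
$\vip/\vavg=\Omega(\sqrt\ell/k)=\Omega(k^{-2/3})$.

A bound $v$ as in the statement would satisfy $v\le0$ in the positive case, and
$(1-\gamma)v\ge\vip-\gamma\vavg>0$ in the negative case.
\end{proof}

Theorem~\ref{th:hard} applies to every family of cutting planes that can be
separated in polynomial time, and to every semidefinite relaxation that can be
solved in polynomial time. By Markov's inequality, it also shows that the rate
$k^{-2/3}$ of the algorithm in Theorem~\ref{th:upper} is best possible unless
$\mathrm{RP}=\mathrm{NP}$.

\section{Comparing the strength of the formulations}\label{sec:compare}

It remains to treat the traditional formulation. We do so in a form that also
shows which odd-cut inequalities matter. For odd $q$ with $3\le q\le n/2$, let
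$P_q$ be the set of points of $P_\tra$ that satisfy~\eqref{eq:odd} for all odd
$U$ with $|U|<q$, and let $\gamma_q$ be its gap. Note that $P_3=P_\tra$. The
lower bound in the next lemma adapts the example with which van Doornmalen et
al.~\cite{DHLS} separate the two formulations.

\begin{lemma}\label{lem:q}
With $\theta=\frac{n-1}{q(n-q)}$, we have
$\theta\le\gamma_q(n,k)\le\theta+\gamma_\mat(n,k)$.
\end{lemma}
\begin{proof}
If $x\in P_q$, then $(1-\theta)x+\theta u\in P_\mat$. Indeed, for
$q\le|U|\le n-q$ the term $\theta u$ alone satisfies~\eqref{eq:odd}, and for
all other odd sets both $x$ and $u$ do. Hence
$\vlp\mat-\vlp q\le\theta(\vavg-\vlp q)$. Adding
$\vip-\vlp\mat\le\gamma_\mat(\vavg-\vlp q)$ gives the upper bound.

For the lower bound, fix a set $U$ of $q$ teams. Give cost $1$ to the matches
between $U$ and $T\setminus U$ in round~$1$, and cost $0$ to everything else.
Then $\vip\ge1$ and $\vavg=1/\theta$. Let $x_{m,1}$ be $1/(q-1)$ inside $U$,
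$1/(n-q-1)$ inside $T\setminus U$, and $0$ otherwise. For $r\ne1$, let
$x_{m,r}=(k-x_{m,1})/(|R|-1)$. This is a point of $P_\tra$ of cost $0$.

Let $W$ be an odd set with $3\le|W|<q$. It meets $U$ or $T\setminus U$ in a
nonempty proper subset, so its cut has weight at least $1$ in round~$1$. In any
other round, its cut has weight at least
\[
  \frac{k|W|(n-|W|)-|W|}{k(n-1)}\ge\frac{|W|(n-1-|W|)}{n-1}\ge1 .
\]
So $x\in P_q$ and $\vlp q=0$.
\end{proof}

Theorems~\ref{th:upper}, \ref{th:small}, and~\ref{th:lower}, together with
Lemma~\ref{lem:q} for $q=3$, give the following comparison.

\begin{theorem}\label{th:summary}
For all even $n\ge64$ and all $k\ge1$,
\[
  \gamma_\mat(n,k)=\Theta\Bigl(\min\Bigl\{k^{-2/3},\frac{\sqrt n}{k}\Bigr\}\Bigr),
  \qquad
  0\le\gamma_\tra(n,k)-\frac{n-1}{3(n-3)}\le\gamma_\mat(n,k),
\]
and both gaps are at most $1-2^{-26}$.
\end{theorem}

\begin{remark}
In Lemma~\ref{lem:q}, we have $1/q\le\theta\le2/q$. For large $n$, odd sets of
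size up to $\Theta(k^{2/3})$ are therefore necessary and sufficient for $P_q$
to reach the order of the gap of the matching formulation.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have determined the gap of the matching formulation up to a constant factor,
simultaneously in the number of teams and in the number of meetings. Its
advantage over the traditional formulation is qualitative: one gap vanishes as
$k$ grows, while the other stays above $1/3$. A rounding algorithm attains the
bound. If the number of teams is unrestricted, no efficiently computable bound
is better in the worst case by more than a constant factor, unless
$\mathrm P=\mathrm{NP}$.

Our constants have not been optimized and are too weak to be of use for leagues
of realistic size. It would be interesting to find the value of
$\sup_n\gamma_\mat(n,1)$. This value also governs phased tournaments, which
split into $k$ single round robin tournaments and so do not benefit from a
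large $k$. Moreover, our lower bounds use costs of two different orders of
magnitude, and we have not determined the gap for the $0/1$ costs used in the
experiments of~\cite{DHLS}.

\end{document}
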